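# Limits to the speed of global Curveball trades on regular networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Global Curveball algorithm of Carstens, Berger and Strona randomises a binary matrix by pairing its rows at random and letting all pairs trade at once. We study how many such rounds are needed for $m\times n$ matrices with constant row sums, constant column sums, density at most $1/2$, $m$ even and $(\log_2 n)^3\le m\le n$. We prove a lower bound for every initial matrix in terms of its column co-occurrences. For $d$-regular bipartite graphs and digraphs its worst case is $\log_2(n\sqrt d)-O(\log\log n)$. For bipartite graphs with $m\le n^\delta$, where $\delta>0$ is a small constant, the bound is exact up to $O(\log\log n)$. If moreover $m=n^{o(1)}$ and the density is not a dyadic rational, a new pairing rule halves the number of rounds, and no rule, even an adaptive one, is asymptotically faster.

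## 1 Introduction

Random networks with fixed degrees are usually generated by a Markov chain, and the user has to decide when to stop it. The Curveball algorithm [14, 15] moves by *trades*: two children pool the cards that only one of them owns and deal them out again. Carstens, Berger and Strona [4] let all children trade simultaneously in random pairs. They studied the convergence of these *global trades*, estimated their speed by watching the perturbation score level off, and left the mixing time open.

Later work has compared relaxation times [6], bounded the spectral gap of single trades for all margins [10], and produced fast implementations of global trades [5, 13]. The closest result to ours is due to Bernstein [3]. Her involution walk is the Global Curveball algorithm on permutation matrices, and she places its mixing time between $\log_2n$ and $\log_{4/3}n$. For column sums one and single exchanges, sharp results are known; see [12]. Platnick and Anand [11] optimise the schedule for a related shuffle, made of fair adjacent swaps.

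Here we determine limits to the speed of global trades on regular networks, under the size conditions in the abstract. There are three findings.

First, the Global Curveball algorithm and its directed version need $\log_2R-O(\log\log n)$ rounds from every initial matrix, where $R^2$ is the total chi-square statistic of its pairs of columns (Theorem 6). For $n\times n$ matrices of constant density, the worst case is at least $\frac32\log_2n-O(1)$. In the bipartite case the mean perturbation score settles after only $\log_2n$ rounds (Corollary 17).

Second, for bipartite graphs with $m\le n^\delta$ this bound is attained, so the chain has a cutoff from every initial matrix (Theorem 15).

Third, for such graphs we construct a pairing rule that needs only $\frac12\log_2n+O(\log m)$ rounds (Theorem 13). If the density is not a dyadic rational, every rule needs $\frac12\log_2n-O(\log m)$ rounds (Theorem 7). This arithmetic condition cannot be dropped.

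Several tools are borrowed. The first lower bound adapts Wilson's method [16] to approximate eigenfunctions. The mean matrix follows a parallel form of repeated averaging [7]. The arithmetic bound quantifies the familiar divisibility obstruction to exact shuffling with fair coins; see [1] for exact shuffling. Our upper bounds compare the chain with columns that are independent given the pairings, as the coordinates are in [8]. They restore the row sums by a local limit theorem, in the spirit of [2].

Section 2 defines the algorithms. Sections 3 and 4 prove the lower and upper bounds, and Section 5 draws the consequences for stopping times. Four auxiliary lemmas are proved in the Appendix.

## 2 The Global Curveball algorithm and its pairing rules

Let $\Omega$ be the set of binary $m\times n$ matrices with row sums $r$ and column sums $c$. In the *directed case*, $m=n$ and the diagonal is zero. Put $p=r/n=c/m$ and $v=p(1-p)$. Logarithms are to base 2, and **throughout we assume**
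$$m\text{ even},\qquad(\log n)^3\le m\le n,\qquad 0<p\le\tfrac12.\tag{1}$$

We take $n$ large. Limits are as $n\to\infty$, "whp" means with probability $1-o(1)$, and $C$ denotes varying absolute constants. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. The rows of $X$ are $x_a$, and those of $\tilde X=X-pJ$ are $\tilde x_a$, where $J$ is the all-ones matrix. Note that $\sum_a\tilde x_a=0$.

### 2.1 Global trades

Let $D=D_{ab}$ be the set of columns in which rows $a$ and $b$ differ. A trade replaces these rows by $\frac12(x_a+x_b\pm w)$. Here $w=w_{ab}$ is a uniformly random $\pm1$ vector on $D$ with sum zero. In the directed case, $w$ must also agree with $x_a-x_b$ in coordinates $a$ and $b$.

A *round*, or global trade, consists of a perfect matching of the rows and an independent trade in each pair. A *pairing rule* chooses the matchings, and may use the entire history. The Global Curveball and Global Directed Curveball algorithms of [4] choose them uniformly and independently. Both preserve the uniform distribution $U$ on $\Omega$. We write $\Delta_X(t)$ for the total variation distance from $U$ after $t$ rounds started at $X$.

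A *schedule* is a sequence of matchings. Its *averaging matrix* $W$ acts on $\mathbb R^m$ by replacing, round after round, both entries of each pair by their mean.

### 2.2 The doubling rule

For a set $S$ of at most $m/2$ rows, an *$S$-pairing* is a uniformly random perfect matching with no pair inside $S$. The choice $S=\emptyset$ gives the uniform matching. Let $2^k\le m<2^{k+1}$, and let $C_1$ be a large constant. The *doubling rule* with parameter $N$ has four steps.

(a) Perform $\lceil C_1\log m\rceil$ uniform rounds.

(b) Label the first $2^k$ rows by $\{0,1\}^k$ and pair them along each coordinate in turn. Then do the same for the last $2^k$ rows. Rows outside the current block are paired in a fixed way. Split the rows into two classes: the last $2^k$ rows and the others.

(c) Repeat $N$ times: use an $S$-pairing, where $S$ is the smaller class. The rows in mixed pairs form one new class, and the remaining rows form the other.

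(d) Perform $\lceil C_1\log m\rceil$ uniform rounds.

Let $\xi$ be a binary column with $c$ ones. After step (b), $W\xi$ is constant on each class. A round of step (c) turns the two values $(\alpha,\beta)$ into $(\frac{\alpha+\beta}2,\beta)$, which halves their difference. Hence at the end
$$|(W\xi)_a-p|\le2^{-N}\quad\text{for all }a.\tag{2}$$

**Lemma 1.** *Let $M$ be an $S$-pairing. Let $h_e$, for pairs $e$ of rows, be random vectors independent of each other and of $M$, and put $Z=\sum_{e\in M}h_e$.*

1. *We have $\|Z-\mathbb EZ\|^2\le\frac Cm\sum_e\|h_e\|^2$.*
2. *If $S=\emptyset$ and the $h_e$ are real constants with $|h_e|\le1/C$, then $\mathbb Ee^{Z-\mathbb EZ}\le\exp(\frac Cm\sum_eh_e^2)$.*

See the Appendix for the proof.

### 2.3 The co-occurrence index

Let $G(X)=\tilde X^T\tilde X$, so that $\rho_{jl}=G_{jl}/(mv)$ is the correlation of columns $j$ and $l$. Define
$$R(X)^2=\sum_{j,l}m\rho_{jl}^2=\frac{|G(X)|^2}{mv^2}.$$
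The term $m\rho_{jl}^2$ is Pearson's chi-square statistic for these two columns.

**Lemma 2.** *Every $X\in\Omega$ has $n\le R(X)\le n\sqrt{2c}$, and some $X\in\Omega$ has $R(X)\ge n\sqrt{c/18}$.*

*Proof.* The matrix $G$ is positive semidefinite, with trace $mnv$, rank at most $m$ and eigenvalues at most $rc$. This gives the first claim.

For the second, give column $j$ a cyclic interval of $c$ ones, starting in row $jc\bmod m$, or in row $j+1$ in the directed case. Cut the rows into at most $4.5/p$ intervals of length at most $\lceil c/4\rceil$. At least $n^2p/4.5$ ordered pairs of columns start in a common interval, and each has $\rho_{jl}\ge1/2$. ∎

## 3 Distance from the uniform distribution

### 3.1 The global Curveball algorithms

In this subsection the matchings are uniform, and the bipartite and directed cases are treated together. Let $(X_t)$ be the chain from an arbitrary $X_0$. Put
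$$G_t=G(X_t),\qquad\lambda=\frac12-\frac1{2(m-1)},\qquad\sigma_t^2=mp^2+2^{-t}mp.$$

Write $w=z+u$, where $z=X_{ab}e_b-X_{ba}e_a$ in the directed case and $z=0$ otherwise. Then $u$ is a uniform sign vector on $D^\circ=D\setminus\operatorname{supp}z$ with prescribed sum $\kappa\in\{0,\pm1\}$. Put $k=|D^\circ|$ and $k^*=k-1+\kappa^2$. For distinct indices in $D^\circ$,
$$\mathbb Eu_j=\frac\kappa k,\qquad\mathbb Eu_ju_l=-\frac1{k^*},\qquad\mathbb Eu_ju_lu_{j'}u_{l'}=\frac3{k^*(k^*-2)}.\tag{3}$$

**Lemma 3.** *Let $h$ be a vector and $H$ a symmetric matrix with zero diagonal. Put $H[D]^2=\sum_{j,l\in D}H_{jl}^2$. In each trade,*
$$\mathbb E\langle h,w\rangle^2\le C\sum_{j\in D}h_j^2,\qquad\mathbb E(w^THw)^2\le CH[D]^2.$$
*The sets $D_{ab}$ of $X_t$ satisfy $\frac1m\mathbb E\sum_{a,b}H[D_{ab}]^2\le C\sigma_t^2|H|^2$.*

*Proof.* For $u$ in place of $w$, expand the squares and use (3). The mixed moments are $O(1/k)$ and $O(1/k^2)$, so Cauchy–Schwarz gives both bounds. The vector $z$ has at most two nonzero entries, and the cross term $z^THu$ is covered by the first bound.

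For $j\ne l$, a round changes $(X^TX)_{jl}$ into
$$\tfrac12(X^TX)_{jl}+\tfrac12\sum_{\rm pairs}(X_{aj}X_{bl}+X_{bj}X_{al}+w_jw_l).$$
We have $\mathbb Ew_jw_l\le0$ unless $j$ or $l$ lies in $\operatorname{supp}z$. The expected number of such pairs is at most $2c/(m-1)$. So the sum has mean at most $Cmp^2$, and $\mathbb E(X_t^TX_t)_{jl}\le C\sigma_t^2$. Finally, at most $2m(X^TX)_{jl}+2c^2$ ordered pairs $(a,b)$ have $j,l\in D_{ab}$. ∎

Fix a reference matrix $X^*\in\Omega$. Put $A=G(X^*)$ and $\Gamma_t=A^{1/2}G_tA^{1/2}$.

**Lemma 4.** *For some $\mu=\frac12+C/\sqrt m$ and all $t$,*
$$\|G_t\|\le2^{-t}|G_0|+Cr\sqrt m,\qquad\|\Gamma_t\|\le|A|(\mu^t|G_0|+Cmp),\qquad\mathbb E\operatorname{tr}\Gamma_t\le Cmrc\,(1+2^{-t}r).$$

*Proof.* One round gives
$$G_{t+1}=\tfrac12G_t+\tfrac12\sum_{\rm pairs}(\tilde x_a\tilde x_b^T+\tilde x_b\tilde x_a^T)+\tfrac12\sum_{\rm pairs}ww^T.\tag{4}$$
For now let $A$ be any positive semidefinite matrix with constant diagonal, and put $\beta=mp|A|+\sqrt m\,p\operatorname{tr}A$. Multiply (4) by $A^{1/2}$ on both sides and condition on $X_t$.

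The first two terms together have mean $\lambda\Gamma_t$. By Lemma 1, their variance and that of their trace are at most $C(\operatorname{tr}\Gamma_t)^2/m$.

Each column lies in at most $c$ of the sets $D$ of a round. By Lemma 3, the mean of the last term therefore lies between $0$ and $CcA$. Its variance and that of its trace are at most $\frac Cm\sum_{a,b}\mathbb E(w^TAw)^2$. The diagonal of $A$ contributes at most $2p\operatorname{tr}A$ to $w^TAw$. Since $\sigma_t\le2mp$, Lemma 3 bounds the expected variance by $C\beta^2$. Hence
$$\|\operatorname{tr}\Gamma_{t+1}\|\le\mu\|\operatorname{tr}\Gamma_t\|+C\sqrt m\,\beta,\qquad\|\Gamma_{t+1}\|\le\tfrac12\|\Gamma_t\|+\frac C{\sqrt m}\|\operatorname{tr}\Gamma_t\|+C\beta.$$

For $A=I$ the trace is always $mnv$, which gives the first claim. In general, induction gives $\|\Gamma_t\|\le\mu^t\operatorname{tr}\Gamma_0+C\beta$ if the constant in $\mu$ is large. For $A=G(X^*)$ we have $\beta\le2mp|A|$ and $\operatorname{tr}\Gamma_0\le|A||G_0|$, which gives the second claim. The third follows from $\mathbb E\operatorname{tr}\Gamma_{t+1}\le\frac12\mathbb E\operatorname{tr}\Gamma_t+Cc\operatorname{tr}A$ and $\operatorname{tr}\Gamma_0\le rc\operatorname{tr}A$. ∎

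Now let $H=A-\frac{mnv}{n-1}(I-J/n)$. It has zero diagonal and zero row sums. Our test functions are
$$\ell(X)=\frac{\langle\tilde X^*,X\rangle}{mnv},\qquad F(X)=\langle H,G(X)\rangle.$$
The first records the edges shared with $X^*$, and the second the shared co-occurrences. We have $\ell(X^*)=1$ and $F(X^*)=|H|^2=|A|^2-(mnv)^2/(n-1)$.

**Lemma 5.**

1. *We have $\|\ell(X_{t+1})-\lambda\ell(X_t)\|\le C\big(m^{-1}+(2^tm)^{-1/2}\big)$.*
2. *If $r\ge\log n$, there is a number $\theta\le\frac12$ with $\theta=\frac12-O(1/\log n)$ such that*
$$\mathbb E|F(X_{t+1})-\theta F(X_t)|\le C\varepsilon_t,\qquad\varepsilon_t:=|A|\big(\sigma_t+\mu^t|G_0|/\sqrt m\big).$$

*Proof.* (1) Put $L_t=mnv\,\ell(X_t)$. Then
$$L_{t+1}=\tfrac12L_t+\tfrac12\sum_{\rm pairs}\big(\langle\tilde x_a^*,\tilde x_b\rangle+\langle\tilde x_b^*,\tilde x_a\rangle+\langle x_a^*-x_b^*,w\rangle\big).$$
Since $\sum_j|\mathbb Ew_j|\le2|z|^2$, the conditional mean is $\lambda L_t+O(c)$. In particular $\mathbb EL_t\le2^{-t}mr+Cc$. By Lemmas 1 and 3, the conditional variance is at most $C(\operatorname{tr}\Gamma_t/m+L_t+2rc)$. Lemma 4 and $c\le r$ now give
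$$\|L_{t+1}-\lambda L_t\|^2\le C\big(rc+2^{-t}(mr+r^2c)\big).$$
Divide by $(mnv)^2\ge(mr)^2/4$.

(2) By (4),
$$F(X_{t+1})=\tfrac12F(X_t)+\sum_{\rm pairs}\big(\tilde x_a^TH\tilde x_b+\tfrac12w^THw\big).$$
Lemmas 1 and 3 bound the square root of its expected conditional variance by
$$C\big(\|\Gamma_t\|/\sqrt m+\sqrt m\,p\|G_t\|+\sigma_t|A|\big).$$
This is $O(\varepsilon_t)$ by Lemma 4, because $|A|\ge\sqrt m\,nv$ gives
$$\sqrt m\,p\|G_t\|\le2|A|\|G_t\|/n\le C\varepsilon_t.\tag{5}$$

The conditional mean is $\lambda F(X_t)+\frac1{4(m-1)}\sum_{a\ne b}\mathbb Ew^THw$. By (3), $\mathbb Eu^THu=-\mathbf 1_{D^\circ}^TH\mathbf 1_{D^\circ}/k^*$, read as zero if $k\le1$. Its absolute value is at most $2H[D]$. Since $|D|=2nv-2\langle\tilde x_a,\tilde x_b\rangle$, the number $k^*$ differs from $2nv-1$ by at most $2|\langle\tilde x_a,\tilde x_b\rangle|+|z|^2$. Writing $H_j$ for row $j$ of $H$, we obtain
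$$\mathbb Ew^THw=-\frac{\mathbf 1_D^TH\mathbf 1_D}{2nv-1}+O\Big(H[D]\,\frac{|\langle\tilde x_a,\tilde x_b\rangle|+|z|^2}r\Big)+O\Big(\sum_j|z_j||H_j|\Big).$$
The last error covers the terms containing $z$ and the replacement of $D^\circ$ by $D$.

Apply $\frac1m\sum_{a\ne b}$. By Cauchy–Schwarz and Lemma 3, the first error has expectation at most $C\sigma_t|A|(\|G_t\|/\sqrt m+\sqrt r)/r$. This is $O(\varepsilon_t)$, as $\sigma_t\le2r$. The second error occurs only in the directed case, and is at most $Cp\sum_j|H_j|\le Cp\sqrt m|A|\le C\varepsilon_t$.

For the main term use
$$\mathbf 1_D=2v\mathbf 1+(1-2p)(\tilde x_a+\tilde x_b)-2\tilde x_a\circ\tilde x_b,$$
where $\circ$ is the entrywise product. As $H\mathbf 1=0$ and $\sum_a\tilde x_a=0$,
$$\sum_{a,b}\mathbf 1_D^TH\mathbf 1_D=2m(1-2p)^2F(X_t)+4\langle H,G_t\circ G_t\rangle.$$
The entries of $G_t$ are at most $mv$ in absolute value, so the last term contributes $O(|A||G_t|/n)$. By (5), the claim holds with
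$$\theta=\lambda-\frac{m(1-2p)^2}{2(m-1)(2nv-1)}.\qquad∎$$

**Theorem 6.** *Assume (1), and run the Global Curveball or Global Directed Curveball algorithm from any $X\in\Omega$. If $t\le\log R(X)-2\log\log n$, then $\Delta_X(t)\to1$. If $r\ge\log n$, then for all $t$*
$$\Delta_X(t)\ge1-C\sqrt{2^t/R(X)}-o(1).$$

*Proof.* Take $X^*=X$ and $R=R(X)$. Summing the errors in Lemma 5(1) gives
$$\|\ell(X_t)-\lambda^t\ell(X_0)\|\le C\big(m^{-1}+(2^tm)^{-1/2}\big).$$
Drawing $X_0$ from $U$ and letting $t\to\infty$ shows that $\mathbb E_U|\ell|\le C/m$. Now take $X_0=X$ and consider the event $\{\ell>\lambda^t/2\}$. Markov's inequality under both distributions gives
$$\Delta_X(t)\ge1-C\sqrt{2^t/m}.\tag{6}$$

If $r<\log n$, then $R\le2mr\le2m\log n$, and (6) suffices. If $|H|^2<|A|^2/2$, then $R^2\le3mn\le3mR$, and again (6) suffices.

In the remaining case we may assume $2^t\le R\le n^2$. Then $\theta^t$ and $\mu^t$ are of order $2^{-t}$, and $t=o(\sqrt m)$. For every start and every time $s$, Lemma 5(2) gives
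$$\mathbb E|F(X_s)-\theta^sF(X_0)|\le C|A|\big(\sigma_s+s\mu^s|G_0|/\sqrt m\big).$$
As before, $\mathbb E_U|F|\le C|A|\sqrt m\,p\le C|A|\sigma_t$. For $X_0=X$ we have $|G_0|=|A|$ and $\theta^tF(X)\ge2^{-t}|A|^2/C$. Both error bounds, divided by $\theta^tF(X)$, are at most
$$C\Big(\frac{2^t}R+\frac{2^{t/2}}{R\sqrt p}+\frac t{\sqrt m}\Big)\le C\sqrt{2^t/R}+o(1),$$
since $Rp\ge1$. Apply Markov's inequality to the event $\{F>\theta^tF(X)/2\}$. ∎

### 3.2 Arbitrary pairing rules

**Theorem 7.** *Assume (1) in the bipartite case, and suppose that $p$ is not a dyadic rational. For every pairing rule, every $X\in\Omega$ and every $t\le\frac12\log n-3\log m$, we have $\Delta_X(t)\to1$.*

*Proof.* There are at most $m^{mt}\le e^{m^2}$ schedules of length $t$. For each of them the entries of $WX$ are multiples of $2^{-t}$, so they differ from $p=c/m$ by at least $2^{-t}/m$. If $h\in\{\pm1\}^n$ is the sign pattern of the first row of $W\tilde X$, then
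$$(W\tilde Xh)_1\ge n2^{-t}/m\ge m^2\sqrt n.$$
Let $\mathcal H$ be the set of these patterns, over all schedules.

Given the past, a trade vector $w$ consists of independent signs conditioned on an event of probability at least $1/(n+1)$. By Hoeffding's inequality, $|\langle h,w\rangle|\ge2m\sqrt n$ has probability at most $2(n+1)e^{-2m^2}$. So whp this happens for no $h\in\mathcal H$ and no trade performed.

Averaging does not increase the maximum norm. Hence, for the schedule actually used, $\tilde X_th$ differs from $W\tilde Xh$ by at most $tm\sqrt n$ in each coordinate. Thus whp the first row of $X_t$ satisfies
$$\max_{h\in\mathcal H}\langle\tilde x_1,h\rangle\ge2m\sqrt n.$$
Under $U$ the first row is a uniform $r$-subset. The same use of Hoeffding's inequality shows that this event then has probability $o(1)$. ∎

## 4 Convergence to the uniform distribution

This section treats the bipartite case with $m\le n^\delta$. The absolute constant $\delta>0$ is chosen after all other constants. Call a matrix *separated* if any two rows differ in at least $n/m^{C_0}$ columns.

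**Lemma 8.** *For a suitable $C_0$ and any $X\in\Omega$, the matrix $X'$ reached after $\lceil C\log\log n\rceil$ uniform rounds is whp separated and satisfies $R(X')\le R(X)\log n$.*

See the Appendix for the proof.

### 4.1 Trades with independent columns

Fix a schedule $\omega$ of length $T$, and an initial matrix with columns $\xi_j$. Let $P$ be the law of the path $(X_0,\dots,X_T)$. Let $Q$ be the law obtained when each $w$ has independent fair signs on $D$. Under $Q$ the columns are independent, and in each column a round exchanges the entries of each pair with probability $1/2$.

Give functions of one column the inner product of the uniform distribution on columns with $c$ ones. A round acts on them as an orthogonal projection $\Pi$. We use the standard orthogonal decomposition $V_0\oplus\dots\oplus V_c$ of this space into irreducible representations of the symmetric group; see [9]. The space $V_k$ has dimension $\binom mk-\binom m{k-1}$. It is isomorphic to the space of symmetric $k$-tensors that vanish on all diagonals and sum to zero in each coordinate. If $\nabla_{ab}=\frac12(1-(a\,b))$, then $\sum_{a<b}\nabla_{ab}$ acts on $V_k$ as $k(m-k+1)/2$.

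**Lemma 9.** *For an $S$-pairing and a unit vector $f\in V_k$, the mean $\mathbb E|\Pi f|^2$ is at most $\frac12$ if $k=1$, and at most $\frac14+\frac Cm$ if $k\ge2$. For $S=\emptyset$ it is also at most $e^{-k/C}$.*

*Proof.* Put $s=|S|$, and let $\overline W$ be the expected averaging matrix of the round. On $\mathbf 1^\perp$, the eigenvalues of $2\overline W-I$ lie among
$$0,\qquad-\frac s{m-s},\qquad-\frac{m-2s}{(m-s)(m-s-1)}.$$
So those of $\overline W$ lie in $[0,\frac12]$, which settles $k=1$.

For fixed $k$, reveal the partners of $k$ distinct rows one at a time. This shows that the images of these rows under the random exchanges are within total variation $O_k(1/m)$ of independent steps of $\overline W$. Both kernels are symmetric, so Schur's test in the tensor model gives
$$\mathbb E|\Pi f|^2=\langle f,\mathbb E\Pi f\rangle\le\langle f,\overline W^{\otimes k}f\rangle+O_k(1/m)\le2^{-k}+O_k(1/m).$$

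It remains to treat $k$ above a large constant. Put $Z=\sum_{e\in M}\nabla_e$ and $\bar Z=\mathbb EZ$. Call a pair *likely* if it lies in $M$ with probability at least $1/(2m)$. Mixed pairs are likely, and so are pairs outside $S$ when $s\le m/4$. Thus every other pair $\{a,a'\}$ has at least $m/4$ rows $b$ for which $\{a,b\}$ and $\{a',b\}$ are likely.

Square the inequality $|\nabla_{aa'}f|\le2|\nabla_{ab}f|+|\nabla_{a'b}f|$, average over these $b$ and sum over the pairs. This gives $\bar Z\succeq k/C$ on $V_k$. Since $\Pi Z=0$, Lemma 1 yields
$$\mathbb E|\Pi f|^2\le\mathbb E|(\bar Z-Z)\bar Z^{-1}f|^2\le Ck|\bar Z^{-1}f|^2\le C/k.$$
This is below $1/4$ for large $k$.

If $S=\emptyset$, then $\mathbb E\Pi$ is a scalar on $V_k$. The trace of $\Pi$ on functions of $k$-sets is the coefficient of $x^k$ in $(1+x+x^2)^{m/2}$. At $x=k/(m-k)$ we have $\binom mkx^k\ge(1+x)^m/\sqrt{8k}$. Also $\dim V_k\ge\binom mk/(k+1)$. So the scalar is at most $(k+1)\sqrt{8k}\,e^{-k/4}$. ∎

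The *network* of a schedule has the trades as nodes. For each row $a$ and each $1\le s<T$, a directed *wire* joins the trades containing $a$ in rounds $s$ and $s+1$. The history of a column is a binary vector on the wires.

Put $L=\lceil11\log m\rceil$ and $\epsilon=m^{-K}$. The constant $K$ will be chosen in Lemma 12. Let $L'>L$ be as in Lemma 10. A schedule with $2L'\le T\le3\log n$ is *admissible* if:

- **(A1)** any two nodes at least $L$ rounds apart are joined by a directed path;
- **(A2)** over the first $L'$ rounds, and over the last $L'$ rounds, all one-column transition probabilities under $Q$ are within a factor $1\pm\epsilon$ of uniform.

**Lemma 10.** *For every $K$ there is $L'=O(\log m)$ with the following property. Suppose that $2L'\le T\le3\log n$, that the first and last $L'$ rounds are uniform, and that all but at most $2\log m$ fixed rounds are $S$-pairings given the earlier ones. Then the schedule is admissible whp.*

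*Proof.* By Lemma 9, the averaging matrix of $L-1$ consecutive rounds satisfies $\mathbb E|W-J/m|^2\le m^{-7}$. It has a zero entry with probability at most $m^{-5}$, and a union bound gives (A1).

The density of a point mass has a component of squared norm $\dim V_k\le m^k$ in $V_k$. On $V_k$, a product of $L'$ uniform rounds has expected squared Frobenius norm at most $m^ke^{-kL'/C}$. So the largest relative error in (A2) has expectation at most $\sum_{k\ge1}m^{3k/2}e^{-kL'/(2C)}$. This is $o(\epsilon)$ for suitable $L'$. ∎

We need a local limit theorem, which is proved in the Appendix.

**Lemma 11.** *Let $\eta_1,\dots,\eta_n\in\{0,1\}^k$ be independent, with sum $\eta$ of covariance $\Sigma$. Let $\max(k,\log n)\le B\le n^{1/80}$. Suppose that each standard basis vector is a signed sum of at most $B$ nonzero vectors $\gamma$ satisfying*
$$\sum_j\sum_x\min\{\Pr(\eta_j=x),\Pr(\eta_j=x+\gamma)\}\ge n/B.\tag{7}$$
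*Then $\Pr(\eta=x)=(1+o(1))\det(2\pi\Sigma)^{-1/2}$ for all integer $x$ within $\sqrt n/B^6$ of $\mathbb E\eta$ in each coordinate. Changing the entries of $\Sigma$ by at most $n/B^{20}$ multiplies its determinant by $1+o(1)$.*

Let $1+g_j$ be the density of column $j$ of $X_T$ under $Q$. Let $\nu_\omega$ be the law of $X_T$ under $Q$, conditioned on $X_T\in\Omega$.

**Lemma 12.** *If $K$ is a large enough constant, the following hold uniformly over separated initial matrices and admissible schedules $\omega,\omega'$.*

1. *Under $P$, the law of $X_T$ is within total variation $o(1)$ of $\nu_\omega$.*
2. *If $\sum_j|g_j|^2$ and $\sum_j|g_j'|^2$ are at most $m^2$, then*
$$\mathbb E_U\Big[\frac{d\nu_\omega}{dU}\frac{d\nu_{\omega'}}{dU}\Big]\le(1+o(1))\exp\sum_j\langle g_j,g_j'\rangle.$$

*Proof.* Exponents in $m^{O(1)}$ will not depend on $K$. Let $\mathcal E$ be the event that all $X_s$ lie in $\Omega$. Then
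$$\frac{dP}{dQ}=\mathbf 1_{\mathcal E}\prod_{\rm trades}2^{|D|}\binom{|D|}{|D|/2}^{-1}\le(n+1)^{mT/2}\le e^{m^2}.\tag{8}$$
In particular $Q(\mathcal E)\ge e^{-m^2}$.

Consider a sum over the columns of functions of their histories, each bounded by $b$. Call it *typical* if it lies within $bm^2\sqrt n$ of its $Q$-mean. By Hoeffding's inequality, this fails with $Q$-probability at most $2e^{-m^4/2}$. So any $m^{O(1)}$ such sums are all typical whp under each of $P$, $Q(\cdot\mid\mathcal E)$ and $Q(\cdot\mid X_T\in\Omega)$.

*Removing the weights.* Under $Q$, the two entries of a column entering a given trade come from two distinct initial rows. The law of this pair of rows is the same for all columns. Separation therefore gives $\mathbb E_Q|D|\ge n/m^{O(1)}$ for every trade. When all $|D|$ are typical, Stirling's formula shows that the product in (8) is constant up to a factor $1+o(1)$. Thus $P$ is within $o(1)$ of $Q(\cdot\mid\mathcal E)$.

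For part 1 it now suffices to show that $Q(\mathcal E\mid X_T=\zeta)$ is constant up to $1+o(1)$ over those $\zeta\in\Omega$ for which the sums used below are typical.

Given $X_T=\zeta$, the histories $\eta_j$ are independent, and $\sum_j\eta_j-r\mathbf 1$ is a circulation on the network. It vanishes if and only if it vanishes outside a fixed spanning tree. We apply Lemma 11 to the wires outside that tree. The standard basis vectors then correspond to the fundamental cycles.

*Decomposing cycles.* A *lens* is a difference $\gamma=\gamma^+-\gamma^-$ of two distinct directed paths of at most $2L$ wires that share their endpoints and no other node. There are $m^{O(1)}$ lenses.

Let $o_1,\dots,o_T$ be the path of nodes containing row 1. Choose a walk $\gamma_e$ from $o_1$ to each node $e$, in round $s$ say, using (A1). If $s>L$, follow row 1 to $o_{s-L}$ and then take a directed path to $e$. If $s\le L$, follow row 1 to $o_{2L+1}$ and then go backwards along a directed path from $e$.

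Let $f$ be a wire from $e$, in round $s$, to $e'$. If $s\ne L$, then $\gamma_e+f-\gamma_{e'}$ is a difference of two directed paths with common endpoints and at most $2L$ wires. If $s=L$, adding and subtracting a path from $e'$ to $o_{2L+1}$ makes it a sum of two such differences. Each difference splits at its common nodes into at most $2L$ lenses. Summing around a simple cycle expresses that cycle as a signed sum of $m^{O(1)}$ lenses.

*Checking (7).* Say that a history *fits* $\gamma$ if it is $0$ on $\gamma^+$ and $1$ on $\gamma^-$. Adding $\gamma$ then gives another history with the same endpoints. The probability of a history is $2^{-i}$, where $i$ counts the nodes at which its two entries differ. So adding $\gamma$ changes the probability by a factor of at most $2^{4L}$.

A column that belongs to $D$ at the first node of the lens fits it with probability at least $2^{-4L}$. Hence $\sum_jQ(\eta_j\text{ fits }\gamma\mid\zeta_j)$ has $Q$-mean at least $n/m^{O(1)}$. When these sums are typical, (7) holds with $B=m^{O(1)}$.

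*Mean and covariance.* Each entry of the conditional covariance is a sum of bounded functions of the columns $\zeta_j$. Typical values differ by at most $2m^2\sqrt n\le n/B^{20}$.

Let $W_s$ be the averaging matrix of rounds $1,\dots,s$, and $W_s^-$ that of rounds $T,\dots,s+1$. At time $s$,
$$\mathbb E_Q[\eta_j(s)\mid\zeta_j]=W_s\xi_j+W_s^-\zeta_j-p\mathbf 1+b_j(\zeta_j),\tag{9}$$
where all coordinates of $b_j$ are $O(\epsilon)$. Indeed, suppose $s\le T-L'$. By (A2), conditioning on $\zeta_j$ changes the law of $\eta_j(s)$ by a factor $1+O(\epsilon)$, and $W_s^-\zeta_j=p\mathbf 1+O(\epsilon)$. Otherwise $s\ge L'$, and the same argument applies with time reversed.

Summing (9) over $j$ and taking $Q$-means shows that $\sum_jb_j$ has mean zero. For typical $\zeta\in\Omega$, the conditional mean of $\sum_j\eta_j$ is therefore $r\mathbf 1+O(\epsilon m^2\sqrt n)$ in each coordinate. For large $K$, Lemma 11 now proves part 1.

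*Part 2.* Let $Z_0,Z,Z',Z''$ be the probabilities of $\Omega$ for independent columns with respective densities
$$1,\qquad1+g_j,\qquad1+g_j',\qquad\frac{(1+g_j)(1+g_j')}{1+\langle g_j,g_j'\rangle}.$$
The expectation in question equals $\frac{Z_0Z''}{ZZ'}\prod_j(1+\langle g_j,g'_j\rangle)$.

Apply Lemma 11 to the first $m-1$ row sums. All four densities are $1+O(\epsilon)$. So (7) holds for the standard basis vectors, and the four covariances differ entrywise by $O(\epsilon n)$. The expected row sums equal $r$ in the first three cases. In the fourth they are $r+O(\sum_j|g_j||g_j'|)=r+O(m^2)$. For large $K$, the four probabilities therefore agree up to a factor $1+o(1)$. ∎

Write $g_j=g_j^{\rm lin}+g_j^{\rm high}$, where $g_j^{\rm lin}$ is the component in $V_1$. A uniform column has covariance $\frac{mv}{m-1}(I-J/m)$, so
$$\sum_j\langle g_j^{\rm lin},g_j'^{\,\rm lin}\rangle=\frac{m-1}{mv}\langle W\tilde X,W'\tilde X\rangle.\tag{10}$$

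### 4.2 The doubling rule

**Theorem 13.** *Assume (1) and $m\le n^\delta$ in the bipartite case. From every $X\in\Omega$, the doubling rule with $N=\lceil\frac12\log n+2\log m\rceil$ ends at total variation distance $o(1)$ from $U$. It uses $\frac12\log n+O(\log m)$ rounds.*

*Proof.* Use the beginning of step (a) to reach a separated matrix, by Lemma 8. The remaining schedule is admissible whp by Lemma 10.

By (2) and (10), $\sum_j|g_j^{\rm lin}|^2\le2nm^24^{-N}=o(1)$. After the first $L'$ rounds, whp $|g_j|\le1$ for all $j$. No round increases the norm of a component. By Lemma 9, step (c) then leaves $\sum_j|g_j^{\rm high}|^2$ with expectation at most $n(\frac14+\frac Cm)^N=o(1)$.

So whp Lemma 12(2), with $\omega'=\omega$, shows that $d\nu_\omega/dU$ has second moment $1+o(1)$. Lemma 12(1) completes the proof. ∎

If $c=1$ and $m$ is a power of two, then every $g_j$ vanishes after step (b). The same proof then works with $N=0$, and $O(\log m)$ rounds suffice. Hence Theorem 7 is false without its arithmetic condition.

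### 4.3 The Global Curveball algorithm

For uniform pairings we must also use the randomness of the schedule. Put $Y_s=\sqrt{(m-1)/(mv)}\,W_s\tilde X$, with rows $y_a(s)$.

**Lemma 14.** *Let $\log n\le T\le3\log n$. There is $\Lambda=(\log n)^C$ such that whp, for all $s\le T$ and all $a$,*
$$|y_a(s)|^2\le\Lambda n2^{-s},\qquad|Y_s^TY_s|\le\Lambda\sqrt m\,R(X)2^{-s}.$$

See the Appendix for the proof.

**Theorem 15.** *Assume (1) and $m\le n^\delta$ in the bipartite case. For the Global Curveball algorithm and every $X\in\Omega$, we have $\Delta_X(t)\to0$ whenever $t\ge\log R(X)+C\log\log n$.*

*Proof.* By Lemma 8, we may start from a separated matrix of index $R\le R(X)\log n$. Take $T=\lceil\log(R(X)\Lambda\log^2n)\rceil$, so that $\Lambda R2^{-T}=o(1)$.

Call a schedule *good* if it is admissible, satisfies the bounds of Lemma 14, and has $\sum_j|g_j^{\rm high}|^2\le n^{-1/2}$. Given (A2) for the first $L'$ rounds, this last sum has mean at most $Cn4^{L'-T}\le m^{O(1)}/n$. So schedules are good whp. By (10), good schedules also satisfy the hypothesis of Lemma 12(2).

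The function $\mathbb E_\omega[\mathbf 1_{\rm good}\,d\nu_\omega/dU]$ has $U$-mean $1-o(1)$. It suffices to show that its second moment is at most $1+o(1)$. By Lemma 12 and (10), this follows if, uniformly over good $\omega'$,
$$\mathbb E_\omega\big[\mathbf 1_{\rm good}\exp\langle Y_T,Y_T'\rangle\big]\le1+o(1).\tag{11}$$

Write $y_a'$ for the rows of $Y_T'$. We have
$$\langle Y_T,Y_T'\rangle=\lambda^T\langle Y_0,Y_T'\rangle+\sum_{s<T}Z_s,$$
where $Z_s$ is the conditionally centred sum, over the matching of round $s+1$, of
$$h_{ab}=\tfrac12\lambda^{T-1-s}\big(\langle y_b(s),y_a'\rangle+\langle y_a(s),y_b'\rangle\big).$$
The first term is at most $2^{-T}m\sqrt n=o(1)$. If the bounds of Lemma 14 hold at time $s$, then $|h_{ab}|\le2\Lambda n2^{-T}=o(1)$ and
$$\frac1m\sum h_{ab}^2\le\frac Cm4^{s-T}|Y_s^TY_s|\,|Y_T'^TY_T'|\le C2^{s-T}(\Lambda R2^{-T})^2.$$
Replace $Z_s$ by zero when these bounds fail, which does not affect good schedules. Applying Lemma 1(2) round by round gives (11). ∎

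## 5 Mixing time and stopping times

### 5.1 Consequences for the choice of a stopping time

Let the *mixing time* of a rule from $X$ be the least $t$ with $\Delta_X(t)\le1/4$. Lemma 2 and Theorems 6, 7, 13 and 15 give the following.

**Corollary 16.** *Assume (1) in the bipartite case, with $m=n^{o(1)}$ and $p$ not a dyadic rational. From every initial matrix, the Global Curveball algorithm has mixing time $(1+o(1))\log n$. The least mixing time over all pairing rules is $(\frac12+o(1))\log n$.*

The perturbation score, used in [4, 13] to estimate mixing, is the fraction of the initial edges that are absent from the current graph.

**Corollary 17.** *Consider $d$-regular bipartite graphs with $m=n$ even and $\log n\le d\le n/2$. Let $t-\log n\to\infty$ and $\log(n\sqrt d)-t\to\infty$. After $t$ rounds of the Global Curveball algorithm, the expected perturbation score is within $o(1)$ stationary standard deviations of its limit. Yet $\Delta_X(t)\to1$ for the matrix $X$ constructed in Lemma 2.*

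*Proof.* With $X^*=X$, the score equals $(1-p)(1-\ell)$. In the bipartite case $\mathbb E\ell(X_t)=\lambda^t=o(1/n)$. Under $U$, invariance under row and column permutations makes the covariance of $\tilde X$ a multiple of the projection onto matrices with zero margins. Hence $\ell$ has standard deviation $1/(n-1)$. The last claim follows from Theorem 6. ∎

### 5.2 Open questions

We have not proved a matching upper bound for square matrices or for digraphs. We conjecture that for $d$-regular graphs with $d\le n/2$ both global algorithms have a worst-case cutoff at $\log(n\sqrt d)$. Irregular degree sequences are not covered, and the best pairing rule for general dyadic densities remains unknown.

## 6 Conclusion

On the regular networks covered by (1), global trades must erase co-occurrences as well as edges. For dense square matrices this can take half as many rounds again as the perturbation score suggests. For bipartite graphs with $m=n^{o(1)}$ and non-dyadic density, a change of pairing rule can improve the algorithm of [4] by a factor of two, and asymptotically by no more.

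## Appendix

**Proof of Lemma 1.** (1) Each pair lies in $M$ with probability at most $C/m$. Conditioning on $M$ therefore reduces the claim to constant $h_e$.

Fix a possible pair $e$. Choose a uniform pair of $M$ of the same type, mixed or not, and move it onto $e$ by at most two transpositions preserving $S$. The result has the law of $M$ given $e\in M$, and at most four pairs have changed. Hence $\sum_f|\Pr(f\in M\mid e\in M)-\Pr(f\in M)|\le8$. So the covariance matrix of the indicators $\mathbf 1_{e\in M}$ has absolute row sums at most $C/m$, which proves the claim.

(2) For an even set $I$ of rows, let $\mu_h(I)=\frac1{|I|-1}\sum_{e\subset I}h_e$ be the expected sum over a uniform matching of $I$. We show by induction that the exponential moment of this sum is at most $\exp(\mu_h(I)+b\mu_{h^2}(I))$, where $b$ is a large constant and $\max|h_e|\le1/b$. The case $|I|=2$ is clear.

Choose a uniform pair $e\subset I$ first. The variable $\partial_h=h_e+\mu_h(I\setminus e)-\mu_h(I)$ has mean zero. It is a combination, with bounded coefficients, of $h_e$, the averages of $h$ at the two ends of $e$, and the overall average. So $|\partial_h|\le C\max|h_e|$ and $\mathbb E\partial_h^2\le C\mathbb Eh_e^2$.

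Thus $V=\partial_h+b\partial_{h^2}-bh_e^2$ satisfies $\mathbb EV=-b\mathbb Eh_e^2$, $\mathbb EV^2\le C\mathbb Eh_e^2$ and $|V|\le C/b$. For large $b$ we get $\mathbb Ee^V\le1+\mathbb EV+\mathbb EV^2\le1$, which is the induction step. ∎

**Proof of Lemma 8.** The bound on $R(X')$ follows from Lemma 4, $R(X)\ge n$ and Markov's inequality.

Put $k_s=r4^{-s}/2$, which is at least $n/m^{O(1)}$ for $s=O(\log\log n)$. After a trade, a row is at distance $|D|$ from its partner. By Hoeffding's inequality, it is within $|D|/4$ of any other given row with probability at most $(n+1)e^{-|D|/8}$. So whp, in each round $s$, every row that trades with $|D|\ge k_{s-1}$ ends at distance at least $k_s$ from all others.

Let $\alpha_s$ be the fraction of rows at distance less than $k_s$ from another row at time $s$. Let $\alpha'_s$ be the fraction that trade with $|D|<k_{s-1}$ in round $s$. On the above event, $\alpha_s\le\alpha_s'\le\alpha_{s-1}$. Also $\mathbb E[\alpha_s'\mid X_{s-1}]\le\alpha_{s-1}^2$.

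The distances from a row to the other rows are at most $2r$ and average at least $r$. Hence $\mathbb E\alpha_1'\le2/3$, and Lemma 1 gives $\alpha_1'\le3/4$ whp. From then on, each round has $\alpha_s'\le\alpha_{s-1}^{3/2}$ with conditional probability at least $1/8$, by Markov's inequality. After $O(\log\log m)$ such successes, $\alpha_s<1/m$, so $\alpha_s=0$. These successes occur whp within $C\log\log n$ rounds. ∎

**Proof of Lemma 11.** For fixed $\gamma$, the pairs $\{x,x+\gamma\}$ in $\{0,1\}^k$ are disjoint. So (7) gives
$$|\mathbb Ee^{i\langle\phi,\eta\rangle}|\le\exp\Big(-\frac n{CB}\operatorname{dist}(\langle\phi,\gamma\rangle,2\pi\mathbb Z)^2\Big).$$
For $\phi\in[-\pi,\pi]^k$, some $\gamma$ makes this distance at least $|\phi|/(B\sqrt k)$. The characteristic function is thus at most $e^{-n|\phi|^2/B^5}$ in absolute value. Letting $\phi\to0$ gives $\Sigma\succeq(2n/B^5)I$, which implies the claim about determinants. Also $\Sigma\preceq nkI$, so $\det(2\pi\Sigma)^{-1/2}\ge e^{-CB^2}$.

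In the Fourier inversion integral, the region $|\phi|>B^{10}/\sqrt n$ contributes at most $e^{-B^{15}/2}$. The same holds for the Gaussian integral. In the remaining region, the Gaussian characteristic function approximates the true one with relative error $O(nk^{3/2}|\phi|^3)=o(1)$. Finally, $(x-\mathbb E\eta)^T\Sigma^{-1}(x-\mathbb E\eta)=o(1)$. ∎

**Proof of Lemma 14.** Put
$$a_q(s)=2^{s/2}n^{-1/2}\Big(\frac1m\sum_i|y_i(s)|^q\Big)^{1/q},$$
so that $a_q(0)\le1$. The process $a_2(s)^2$ is a nonnegative supermartingale. Hence it stays at most $T$ with probability at least $1-1/T$.

Let $q\ge4$. We have $|y+y'|\le\max(|y|,|y'|)+\sqrt{|y||y'|}$. For a uniform pair of distinct rows, $\mathbb E(|y||y'|)^{q/2}\le(\mathbb E|y|^{q/2})^2$. Therefore
$$\mathbb E[a_q(s+1)^q\mid Y_s]^{1/q}\le2^{1/q-1/2}a_q(s)+2^{-1/2}a_{q/2}(s)\le0.85\,a_q(s)+0.75\,a_{q/2}(s).$$
For $b\ge1$, induction shows that $a_q(s)$ has $L^q$ norm at most $5b$ on the event that $a_{q/2}\le b$ at all earlier times. So, outside an event of probability $1/T$, the bound $\max_sa_{q/2}\le b$ implies $\max_sa_q\le5bT^{2/q}$.

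Apply this for $q=4,8,\dots$, up to the first power of two above $\log m$. The total failure probability is $o(1)$, and the final bound is $(\log n)^{O(1)}$. As $m^{1/q}\le2$ for the last $q$, the first claim follows.

The matrix $Y_s^TY_s$ evolves by (4) without its last term. Lemma 1 gives
$$\mathbb E\big[|Y_{s+1}^TY_{s+1}|^2\mid Y_s\big]\le\tfrac14|Y_s^TY_s|^2+C|Y_s|^4/m.$$
On the event that $a_2^2\le T$ at all earlier times, $4^s|Y_s^TY_s|^2$ thus has expectation at most $mR(X)^2+CT^3mn^2$. Markov's inequality, a union bound over $s$, and $R(X)\ge n$ give the second claim. ∎
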